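# ProSecCo Without VC-Dimension: An Elementary Proof of the Corrected Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

"…good wine needs no bush…" – William Shakespeare, *As You Like It*.

***Abstract*—ProSecCo, an algorithm of Servan-Schreiber, Riondato, and Zgraggen, mines frequent sequences block by block. Its main theorem says that, with high probability, every intermediate result is accurate within an error computed from the data read so far. This paper gives a short proof of that guarantee, with no VC-dimension, packing bounds, or chaining.**

**The theorem is false as printed, as explicit counterexamples show, so what is proved is a corrected statement: the leading constant of the error is 20 instead of 2. With a slightly different index, the printed constant is recovered up to a second-order term.**

## I. Introduction

ProSecCo [1] reads a dataset in random order. After each block it reports a collection of candidate frequent sequences and an error bound. The bound depends on the *s-index* of the transactions already read, and it is meant to hold for all sequences and all blocks at once [1, Theorem 2].

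The original analysis bounds an empirical VC-dimension by the s-index, and leaves the probabilistic work to a theorem attributed to Li, Long, and Srinivasan [2]. That theorem is difficult, and it is also weaker than the version quoted in [1]. It has an unspecified constant, and it concerns the VC-dimension of the whole dataset rather than that of the sample.

*Contributions:* I analyze the algorithm directly from the definition of the s-index.

- Theorem 1 is the main theorem of [1] with the constant 2 replaced by 20. It retains the sample-dependent s-index, sampling without replacement, the full range of parameters, and the rate, with no extra logarithm. Its whole proof is Section IV-C, which uses only Hoeffding's inequality, Dilworth's theorem, and the reflection principle.
- I do not prove the printed statement, because it is false (Section V). The constant must increase. Moreover, the streaming routine of [1] does not always return an upper bound to the s-index, and it must be replaced.
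- Theorem 2, which is independent of Theorem 1, shows that the printed constant is right to first order for a simple replacement of that routine.

## II. Related work

The simplest proof I know of the Li–Long–Srinivasan theorem is by Csikós and Mustafa [3]. Starting from the Sauer–Shelah lemma, they prove a bound with an extra logarithm, deduce a packing lemma, and remove the logarithm by chaining. Covering bounds and chaining remain the route in recent work [4]. Replacing the dimension of the dataset by that of the sample takes a further step, usually the concentration of empirical Rademacher averages [5]. The proof below needs none of these steps, nor any lemma of [1].

Indices of this kind originate with Riondato and Upfal [7], who studied itemsets and also relaxed the incomparability condition to obtain a one-pass bound. Santoro, Tonon, and Vandin [8] bound the VC-dimension and the Rademacher complexity of sequential patterns. Theirs is the work closest to Lemma 1, which is a Rademacher bound in exponential form.

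The ghost sample and the random exchange of elements in Lemmas 2 and 3 go back to Vapnik and Chervonenkis [6]. To handle a sample-dependent index, I require *both* samples to be bad. I know no source for that step, but it may be folklore. Theorem 2 uses the known idea that rare patterns cost little in a union bound; see Cohen and Kontorovich [9] and Pellegrina and Vandin [10].

## III. Preliminaries

### A. Sequence mining

A *sequence* is a non-empty finite list of non-empty subsets of a finite set of items. Write $\langle A_1,\dots,A_\ell\rangle\sqsubseteq\langle B_1,\dots,B_n\rangle$ if $A_i\subseteq B_{j_i}$ for some $j_1<\dots<j_\ell$. This is a partial order.

A *dataset* $\mathcal D$ is a finite bag of sequences, called *transactions*. Copies of a transaction count as different elements and are ordered arbitrarily among themselves, so they are comparable. For $\mathcal W\subseteq\mathcal D$, the *frequency* $\mathsf f_{\mathcal W}(\mathbf s)$ is the fraction of $\tau\in\mathcal W$ with $\mathbf s\sqsubseteq\tau$. Let $\mathsf{FS}(\mathcal D,\theta)=\{\mathbf s:\mathsf f_{\mathcal D}(\mathbf s)\ge\theta\}$.

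*Definition 1 ([1]):* For $\varepsilon\ge0$, a collection of sequences $\mathbf s$ with estimates $f_{\mathbf s}$ is an *$\varepsilon$-approximation* to $\mathsf{FS}(\mathcal D,\theta)$ if

1. it includes all of $\mathsf{FS}(\mathcal D,\theta)$;
2. each member has $\mathsf f_{\mathcal D}(\mathbf s)\ge\theta-\varepsilon$;
3. each member has $|f_{\mathbf s}-\mathsf f_{\mathcal D}(\mathbf s)|\le\varepsilon/2$.

Let $\tilde{\mathsf c}(\tau)$ be a fixed upper bound to the number of distinct subsequences of $\tau$, such as that of [1, Algorithm 1].

*Definition 2 ([1]):* The *s-index* $\mathsf d(\mathcal W)$ is the largest $d$ for which $\mathcal W$ has $d$ pairwise incomparable transactions with $\tilde{\mathsf c}\ge2^d-1$.

The s-index is monotone under inclusion and is at least 1 on non-empty sets. Call $\tau$ *$d$-long* if $\tilde{\mathsf c}(\tau)\ge2^{d+1}-1$, and *$d$-short* otherwise. If $\mathsf d(\mathcal W)\le d$, then $\mathcal W$ has no $d+1$ pairwise incomparable $d$-long transactions.

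### B. Sampling and chains

An *$m$-sample* is a uniformly random $m$-element subset of $\mathcal D$. A *sign* is a uniformly random element of $\{-1,1\}$. Three classical facts are needed.

*Hoeffding's inequality [11, Theorem 1 and Section 6]:* For a fixed $\mathbf s$, an $m$-sample $\mathcal W$, and $t>0$, each of the two events $\pm(\mathsf f_{\mathcal W}(\mathbf s)-\mathsf f_{\mathcal D}(\mathbf s))>t$ has probability at most $e^{-2mt^2}$.

*Dilworth's theorem [12]:* A finite partially ordered set with no $d+1$ pairwise incomparable elements can be partitioned into $d$ chains, some possibly empty.

*Reflection principle [13, Chapter III]:* If $S_0=0,S_1,\dots,S_n$ are the partial sums of independent signs, then $\Pr(\max_jS_j\ge t)\le2\Pr(S_n\ge t)$ for every real $t$.

## IV. Algorithm

### A. Intuition and motivation

A set of s-index $d$ consists of $d$ chains and some short transactions. On a chain, the transactions containing a sequence form an initial segment, so controlling all sequences costs only a factor 2. On the short transactions, the frequencies of all sequences sum to at most $2^{d+1}$, so they cost no more than $2^{d+1}$ sequences would. The total cost is about $4^d$, and its logarithm accounts for the $d$ in the error bound.

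### B. Algorithm description

The inputs are $\mathcal D$, a block size $b$, a threshold $\theta\in(0,1]$, and $\delta\in(0,1)$. The transactions are read in uniformly random order, in $\beta=\lceil|\mathcal D|/b\rceil$ blocks. Assume $\beta\ge2$, since a single block is mined exactly.

Let $\mathcal W_i$ be the union of the first $i$ blocks. Let $d_i$ be any upper bound to $\mathsf d(\mathcal W_i)$, possibly depending on the run. Set $\varepsilon_\beta=0$ and

$$\varepsilon_i=C\sqrt{\frac{d_i+\ln((\beta-1)/\delta)}{2ib}}\qquad(1\le i<\beta).\tag{1}$$

In [1], $C=2$. The algorithm mines the first block at threshold $\theta-\varepsilon_1/2$. Afterwards it only updates frequencies and discards candidates. Its $i$-th output is thus

$$\mathcal F_i=\{(\mathbf s,\mathsf f_{\mathcal W_i}(\mathbf s))\ :\ \mathsf f_{\mathcal W_j}(\mathbf s)\ge\theta-\varepsilon_j/2\text{ for all }j\le i\}.\tag{2}$$

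### C. Correctness analysis

**Theorem 1:** Let $C=20$. With probability greater than $1-\delta$, every $\mathcal F_i$, $1\le i\le\beta$, is an $\varepsilon_i$-approximation to $\mathsf{FS}(\mathcal D,\theta)$. In particular, the last output is then exact.

The proof passes from random signs to two samples, and from two samples to one.

**Lemma 1:** Let $\mathcal V$ be a set of at most $m$ transactions with $\mathsf d(\mathcal V)\le d$. Give its elements independent signs $\sigma_\tau$, and let

$$M=\max_{\mathbf s}\sum_{\tau\in\mathcal V:\ \mathbf s\sqsubseteq\tau}\sigma_\tau .$$

Then $\mathbb E\,e^{\lambda M}\le4^{d+1}e^{\lambda^2m/2}$ for all $\lambda>0$.

*Proof:* Put $a=\cosh\lambda\le e^{\lambda^2/2}$. A sum $S$ of $n$ independent signs has $\mathbb E\,e^{\lambda S}=\mathbb E\cosh(\lambda S)=a^n$. Let $\mathcal V_0$ consist of the $d$-short transactions of $\mathcal V$. By Dilworth's theorem, the others form chains $\mathcal V_1,\dots,\mathcal V_d$. Let $n_j=|\mathcal V_j|$.

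List a chain $\mathcal V_j$ from its largest element down. The transactions containing any given $\mathbf s$ form an initial segment, so their signs sum to at most the largest partial sum $M_j$. By reflection,

$$\mathbb E\,e^{\lambda M_j}\le2a^{n_j}.$$

In $\mathcal V_0$, let $n_{\mathbf s}$ be the number of transactions containing $\mathbf s$, and let $X_{\mathbf s}$ be the sum of their signs. Counting subsequences gives $\sum_{\mathbf s}n_{\mathbf s}\le2^{d+1}n_0$. Put $M_0=\max_{\mathbf s}|X_{\mathbf s}|$. Then $\cosh(\lambda M_0)-1\le\sum_{\mathbf s}(\cosh(\lambda X_{\mathbf s})-1)$, because all terms are non-negative. If $n_0>0$, the convexity of $x\mapsto a^x-1$ on $[0,n_0]$ gives

$$\mathbb E\cosh(\lambda M_0)-1\le\sum_{\mathbf s}(a^{n_{\mathbf s}}-1)\le\sum_{\mathbf s}\frac{n_{\mathbf s}}{n_0}(a^{n_0}-1)\le2^{d+1}(a^{n_0}-1).$$

Since $e^x\le2\cosh x$, it follows that $\mathbb E\,e^{\lambda M_0}\le2^{d+2}a^{n_0}$. This also holds if $n_0=0$.

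Finally, $M\le M_0+\dots+M_d$ and the summands are independent. Multiplying the bounds proves the lemma. ∎

Fix a sample size $m$ and $\eta\in(0,1)$, and write

$$u(d)=\sqrt{\frac{d+\ln(1/\eta)}{2m}} .$$

Call two $m$-element sets $\mathcal W,\mathcal W'$ *far apart* if some $\mathbf s$ has

$$|\mathsf f_{\mathcal W}(\mathbf s)-\mathsf f_{\mathcal W'}(\mathbf s)|>9\,u(\max\{\mathsf d(\mathcal W),\mathsf d(\mathcal W')\}).$$

**Lemma 2:** Two independent $m$-samples $\mathcal W,\mathcal W'$ are far apart with probability at most $\eta^2/4$.

*Proof:* Match $\mathcal W\setminus\mathcal W'$ to $\mathcal W'\setminus\mathcal W$ by a uniformly random bijection. Condition on $\mathcal W\cap\mathcal W'$ and on the resulting $r\le m$ unordered pairs. The $2^r$ ways of giving one member of each pair to $\mathcal W$ and the other to $\mathcal W'$ are equally likely.

Among these ways, fix one that minimizes $\max\{\mathsf d(\mathcal W),\mathsf d(\mathcal W')\}$, and let $k\ge1$ be the minimum. Say it gives $\tau_1,\dots,\tau_r$ to $\mathcal W$ and their partners $\tau'_1,\dots,\tau'_r$ to $\mathcal W'$. Both lists have s-index at most $k$.

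In the random outcome, let $\sigma_j=1$ if $\tau_j\in\mathcal W$, and $\sigma_j=-1$ otherwise. These are independent signs, and for every $\mathbf s$,

$$m(\mathsf f_{\mathcal W}(\mathbf s)-\mathsf f_{\mathcal W'}(\mathbf s))=\sum_{j:\ \mathbf s\sqsubseteq\tau_j}\sigma_j+\sum_{j:\ \mathbf s\sqsubseteq\tau'_j}(-\sigma_j)\le M+M',$$

where $M$ and $M'$ are the maxima of the two sums over $\mathbf s$. Lemma 1 applies to each, and $e^{\lambda(M+M')/2}\le(e^{\lambda M}+e^{\lambda M'})/2$. Markov's inequality with $\lambda=9u(k)/2$ now yields

$$\Pr\bigl(M+M'>9mu(k)\bigr)\le4^{k+1}e^{-81mu(k)^2/8}\le4^{k+1}e^{-5k}\eta^5\le16e^{-5}\eta^2<\eta^2/8 .$$

The same bound holds for $\mathsf f_{\mathcal W'}-\mathsf f_{\mathcal W}$, by symmetry. By the minimality of $k$, sets that are far apart differ by more than $9u(k)$ in one of the two directions. ∎

**Lemma 3:** With probability greater than $1-\eta$, an $m$-sample $\mathcal W$ satisfies $|\mathsf f_{\mathcal W}(\mathbf s)-\mathsf f_{\mathcal D}(\mathbf s)|\le10\,u(\mathsf d(\mathcal W))$ for all $\mathbf s$.

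*Proof:* Call $\mathcal W$ *bad* otherwise, and let $p$ be the probability of being bad. For each bad $\mathcal W$, fix a sequence $\mathbf s$ violating the inequality. Say that $\mathcal W'$ *echoes* $\mathcal W$ if $\mathsf f_{\mathcal W'}(\mathbf s)$ deviates from $\mathsf f_{\mathcal D}(\mathbf s)$ by more than $u(1)$, in the same direction as $\mathsf f_{\mathcal W}(\mathbf s)$. By Hoeffding's inequality, an independent $m$-sample echoes a given bad set with probability at most $\eta/e$.

Draw two independent $m$-samples. Suppose both are bad and neither echoes the other. Take one with the larger s-index $d$. On its chosen sequence, the two samples differ by more than $10u(d)-u(1)\ge9u(d)$, so they are far apart. By Lemma 2,

$$p^2\le2p\,\frac{\eta}{e}+\frac{\eta^2}{4}.$$

If $p\ge\eta$, division by $p^2$ gives $1\le2/e+1/4<0.99$, a contradiction. ∎

*Proof of Theorem 1:* For $i<\beta$, the set $\mathcal W_i$ is an $ib$-sample. Apply Lemma 3 to each with $\eta=\delta/(\beta-1)$, and recall that $\mathcal W_\beta=\mathcal D$. By the union bound, with probability greater than $1-\delta$,

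$$|\mathsf f_{\mathcal W_i}(\mathbf s)-\mathsf f_{\mathcal D}(\mathbf s)|\le\varepsilon_i/2\quad\text{for all }\mathbf s\text{ and all }i\le\beta.\tag{3}$$

This gives Property 3 of Definition 1. By (3), a sequence in $\mathsf{FS}(\mathcal D,\theta)$ passes every test in (2), which is Property 1. A sequence that passes the $i$-th test has $\mathsf f_{\mathcal D}(\mathbf s)\ge\theta-\varepsilon_i$, which is Property 2. ∎

### D. Recovering the printed constant

Let $\mathsf h(\mathcal W)$ be the largest $h$ for which $\mathcal W$ has $h$ transactions with $\tilde{\mathsf c}\ge2^h-1$, comparable or not, and counting copies. Then $\mathsf h\ge\mathsf d$, and $\mathsf h$ can be maintained in one pass from a histogram of the values $\lfloor\log_2(\tilde{\mathsf c}+1)\rfloor$. It may be much larger than $\mathsf d$ when long transactions are repeated or nested, but it allows a better constant.

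**Theorem 2:** Let $x_i$ be the right side of (1) with $C=2$ and $d_i=\mathsf h(\mathcal W_i)+5$. The conclusion of Theorem 1 holds if the algorithm uses $\varepsilon_i=x_i+2x_i^2$ for $i<\beta$.

The proof uses two more facts from [11, Theorems 1 and 4, Section 6]. Suppose a fixed set makes up a fraction $p\in(0,1)$ of $\mathcal D$ and a fraction $\hat p$ of an $m$-sample.

- The expectation of a continuous convex function of $m\hat p$ is at most its value under sampling with replacement.
- For $t>0$, $\Pr(\hat p-p>t)\le e^{-g(p)mt^2}$. Here $g(p)=\frac1{1-2p}\ln\frac{1-p}p$ for $p<\frac12$, $g(p)=\frac1{2p(1-p)}$ for $p\ge\frac12$, and always $g\ge2$.

*Proof:* Both $g(p)$ and $g(1-p)$ are at least $\ln(1/p)$. For $p\ge\frac12$ this follows from $g\ge2$. For $p<\frac12$ it follows, respectively, from $\ln(1-p)\ge-2p\ln2\ge2p\ln p$ and from $\frac1{2p}\ge\ln\frac1p$. Hence

$$\Pr(|\hat p-p|>t)\le2p\,e^{-2(mt^2-1)}\quad\text{whenever }mt^2\ge1,\tag{4}$$

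and this is trivial for $p\in\{0,1\}$.

Let $\mathcal W$ be an $m$-sample. Fix $k\ge1$ and put $t_k=u(k+5)$. Let $p_{\mathbf s}$ and $\hat p_{\mathbf s}$ be the fractions of $\mathcal D$ and of $\mathcal W$ that are $k$-short and contain $\mathbf s$. Since $\sum_{\mathbf s}p_{\mathbf s}\le2^{k+1}$, (4) gives

$$\Pr(\exists\,\mathbf s:\ |\hat p_{\mathbf s}-p_{\mathbf s}|>t_k)\le4e^{-3}(2/e)^k\eta .$$

Let $\mu_k$ be the fraction of $k$-long transactions in $\mathcal D$, and $Y_k$ their number in $\mathcal W$. If $\mu_k>4t_k^2$, then

$$\Pr(Y_k\le k)\le2^k\,\mathbb E\,2^{-Y_k}\le2^k(1-\mu_k/2)^m\le e^{-5}(2/e)^k\eta .$$

Over all $k\ge1$, these bounds sum to less than $0.6\,\eta$. Suppose none of the events occurs, and take $k=\mathsf h(\mathcal W)$. Then $Y_k\le k$, so both $\mu_k$ and $Y_k/m$ are at most $4t_k^2$. The $k$-long transactions therefore contribute between 0 and $4t_k^2$ to each of $\mathsf f_{\mathcal W}(\mathbf s)$ and $\mathsf f_{\mathcal D}(\mathbf s)$. So these frequencies differ by at most $t_k+4t_k^2$, for every $\mathbf s$.

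Taking $m=ib$ and $\eta=\delta/(\beta-1)$ gives (3), and the proof ends as before. ∎

## V. Counterexamples

This section shows that the correction cannot be avoided. It is not used in the proofs above. Every transaction here is a single itemset $A$, with $\tilde{\mathsf c}=2^{|A|}-1$, and $\delta\in(0,1)$ is fixed.

### A. The printed algorithm

The routine [1, Algorithm 2] starts with $d=1$ and an empty store. It skips $\tau$ if $\tilde{\mathsf c}(\tau)\le2^d-1$ or if $\tau$ is a subsequence of a stored transaction. Otherwise it stores $\tau$, sets $d$ to the value of $\mathsf h$ on the store, and retains $d$ transactions witnessing that value.

**Proposition 1:** In each of the following settings, there are datasets on which $\mathcal F_1$ violates Property 3 with probability at least $\frac12-o(1)$ as $b\to\infty$.

(a) $C=2$, and $d_1$ is either the s-index or the output of the routine. On the failing runs exhibited, the two agree and $\varepsilon_1<1$.

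(b) $C$ is any constant, and $d_1$ is the output of the routine.

*Proof:* Let $b$ be even, $n=b^2/2$, and $I=\{0,\dots,n\}$. For (a), let $\mathcal D$ consist of $n$ copies of $\langle I\rangle$ and the transactions $\tau_j=\langle(I\setminus\{j\})\cup\{*\}\rangle$, $1\le j\le n$, where $*$ is a new item. Thus $\beta=b$.

Let $J$ count the $\tau_j$ in $\mathcal W_1$, and let $\mathbf s=\langle I\setminus\{j:\tau_j\in\mathcal W_1\}\rangle$. Then $\mathsf f_{\mathcal W_1}(\mathbf s)=1$ and $\mathsf f_{\mathcal D}(\mathbf s)=\frac12+J/b^2$. So $\mathbf s$ is reported, with error at least $\frac12-\frac1b$.

Put $L=\ln((b-1)/\delta)$. The hypergeometric variable $J$ is asymptotically normal, with mean $b/2$ and variance asymptotic to $b/4$. Hence $J<b/2-L-3$ with probability tending to $\frac12$. Unequal transactions are incomparable and have more than $b$ items, so on this event both the s-index and the routine give $d_1=J+1$. Therefore

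$$(\varepsilon_1/2)^2=\frac{J+1+L}{2b}<\frac14-\frac1b<\Bigl(\frac12-\frac1b\Bigr)^2 .$$

For (b), delete the item $*$, which leaves the error on $\mathbf s$ unchanged. With probability $\frac12$ the first transaction is $\langle I\rangle$, and the routine skips all later ones. Then $d_1=1$ and $\varepsilon_1\to0$. ∎

### B. The constant for small errors

In Proposition 1(a), $\varepsilon_1$ is close to 1. The failure persists for arbitrarily small errors.

**Proposition 2:** Let $C=2$, $d_1=\mathsf d(\mathcal W_1)$, $\beta=10$, and $\theta=0.1$. For every $\gamma>0$ there is a dataset on which $\varepsilon_1<\gamma$ and $\mathcal F_1$ violates Property 3 with probability greater than $1-\gamma$.

*Proof:* Let $n$ be a multiple of 10, and use the items $(j,r)$ with $1\le j\le k$ and $1\le r\le n+1$. For $r\le n$, let $\tau_{j,r}$ contain all items except $(j,1),\dots,(j,r)$. These $N=kn$ transactions form $k$ chains, so $d_1\le k$. With $b=N/10$,

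$$\sqrt b\,\varepsilon_1/2\le\sqrt{(k+\ln(9/\delta))/2}.\tag{5}$$

The sequence $\mathbf s=\langle\{(1,r_1+1),\dots,(k,r_k+1)\}\rangle$ belongs to $\tau_{j,r}$ exactly when $r\le r_j$. Let $Z$ be the maximum of $\sqrt b\,(\mathsf f_{\mathcal W_1}(\mathbf s)-\mathsf f_{\mathcal D}(\mathbf s))$ over all choices $n/10\le r_j\le n$. All these sequences have $\mathsf f_{\mathcal D}(\mathbf s)\ge\theta$, so the maximizer is reported whenever $Z>0$.

List the transactions lexicographically, and let $K(t)$ count the members of $\mathcal W_1$ among the first $\lfloor tN\rfloor$. By the invariance principle for sampling without replacement [14, Theorem 24.1], the process $(K(t)-tb)/\sqrt{0.9\,b}$ converges in distribution to $w(t)-tw(1)$ as $n\to\infty$, where $w$ is standard Brownian motion. Maximizing the increment of $w$ separately on each chain shows that $Z$ converges in distribution to a variable that is at least

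$$\sqrt{0.9}\,\Bigl(k^{-1/2}\sum_{j=1}^kQ_j-|w(1)|\Bigr).\tag{6}$$

Here the $Q_j$ are independent copies of $\max_{0.1\le t\le1}w(t)$, which has mean $\sqrt{1.8/\pi}$.

Divide by $\sqrt k$ and let $k\to\infty$. By the law of large numbers, (6) tends in probability to $\sqrt{1.62/\pi}>0.718$, whereas the right side of (5) tends to $\sqrt{1/2}<0.708$. It suffices to take $k$ large, and then $n$ large. ∎

A shattered set in this example has at most one element per chain, so the VC-dimension is at most $k$. The example therefore also refutes the sampling bound as quoted in [1, Theorem 1].

## VI. Conclusions

The guarantee of ProSecCo, once its constant is corrected, follows from splitting a sample into chains and short transactions and comparing two independent samples. No general theory of uniform convergence is needed.

The best constant in Theorem 1 remains open. Replacing the fraction $1/10$ in Proposition 2 by smaller fractions shows that it is at least $4/\sqrt\pi\approx2.26$, and Theorem 1 shows that it is at most 20.
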